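\documentclass[11pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Ind}{\mathbf{1}}

\title{Per-Node Guarantees for Private Correlation Clustering:\\ A Sharp Threshold at Ratio Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy adds only a few disagreements to the average node in correlation clustering. We ask whether the same can be promised to every node, and find a sharp threshold in the approximation ratio. On unweighted complete graphs, privately minimizing the largest number of disagreements at a node requires additive error $\Omega(n)$ at every fixed ratio below $2$, whatever the running time. At every fixed ratio above $2$, the optimal error is $\Theta(\log n)$. We also achieve ratio $5/2+\gamma$ with error $O(\log n)$ in polynomial time. For every finite $\ell_p$ norm of the disagreements, any ratio above $1$ suffices, while on general graphs no ratio helps.
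\end{abstract}

\section{Introduction}

In correlation clustering \cite{bbc04}, pairs of nodes are marked positive or negative, and we look for a partition of the nodes that contradicts few marks. A \emph{disagreement} is a positive edge between two clusters or a negative edge within one. The marks often describe people, which led Bun, Eli\'a\v{s} and Kulkarni \cite{bek21} to study the problem under differential privacy (DP).

For unweighted complete graphs, Liu \cite{liu22} gave a private constant-factor approximation with additive error $\tilde O(n\sqrt{\Delta^*}/\epsilon)$, where $\Delta^*$ is the largest positive degree. He compares this with the error $n\Delta^*$ of making every node a singleton. Both bounds have the form ``$n$ times a charge per node''. The notions in his analysis (good nodes, hesitant nodes, clean sets) are also conditions on individual nodes. Yet the singleton bound holds at each node, whereas his theorem controls only the sum. A few people could end up with all of their relationships misrepresented.

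Later work made the additive error nearly linear \cite{cfl22,ekk26}, again for the sum. Generic tools say nothing about a single node, which has fewer than $n$ disagreements in any clustering. The exponential mechanism \cite{mt07} has error $O(n\log n/\epsilon)$, and the synthetic graphs of \cite{ekk26} have error $\tilde O(n)$ per cut. This leaves a basic question:
\begin{center}
\emph{Can the price of privacy be spread evenly over the nodes?}
\end{center}

\subsection{Our Contributions}

Let $\dis_p$ be the $\ell_p$ norm of the vector that counts the disagreements at each node, and let $\OPT_p$ be its minimum. We show that the price can be spread evenly, but that doing so costs a factor of exactly $2$.

\begin{theorem}[Informal]\label{thm:inf1}
Fix $0<\epsilon\le1$ and a ratio $\alpha\ge1$. Let $\beta$ be the least additive error for which an $\epsilon$-DP algorithm achieves $\E[\dis_\infty]\le\alpha\cdot\OPT_\infty+\beta$ on unweighted complete graphs with $\Delta^*\le\Delta$. Then
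\[
\beta=\Theta(\Delta)\ \text{ if }\alpha<2,\qquad
\beta=\tilde O(\Delta^{3/4})\ \text{ if }\alpha=2,\qquad
\beta=O(\log n)\ \text{ if }\alpha>2 .
\]
The last bound is optimal when the degree is unrestricted.
\end{theorem}

So below ratio $2$ no private algorithm improves on the error of singletons by more than a constant factor. This is information-theoretic, and has no counterpart for the total disagreement, where the exponential mechanism has ratio $1$.

The algorithm for Theorem~\ref{thm:inf1} is efficient except for its last step, an exact cover problem. That step can be avoided at a somewhat larger ratio.

\begin{theorem}[Informal]\label{thm:inf2}
For every fixed $\gamma>0$ there is a polynomial-time $\epsilon$-DP algorithm for unweighted complete graphs with
\[
\dis_\infty\le(5/2+\gamma)\cdot\OPT_\infty+O(\log n/\epsilon^2).
\]
\end{theorem}

The best non-private ratio that we know of in the literature is $3$ \cite{crs25}, so Theorem~\ref{thm:inf2} does not come from calling a published algorithm as a black box.

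The factor $2$ disappears for finite $p$, although the error must then grow exponentially in $p$.

\begin{theorem}[Informal]\label{thm:inf3}
For $1\le p<\infty$ there is an (inefficient) $\epsilon$-DP algorithm for unweighted complete graphs with
\[
\dis_p\le(1+\gamma)\cdot\OPT_p+O\big((10/\gamma)^{p+1}n^{1/p}\log n/\epsilon^2\big).
\]
For $p\ge2$ and small $\gamma$, error $\Omega((14\gamma)^{2-p}n^{1/p})$ is necessary.
\end{theorem}

Our algorithms satisfy pure DP and need no trusted curator: each node sends a single noisy message about its own edges. On general graphs, in contrast, some node must suffer $\Omega(n)$ disagreements even when the optimum is zero.

Three things are left open: efficient ratios between $2$ and $5/2$, the exact error at ratio $2$, and the dependence on $\epsilon$, which lies between $1/\epsilon$ and $1/\epsilon^2$.

\subsection{Our Techniques}

The lower bound comes from a star with $d$ positive edges. The optimum clusters the center with half of its neighbors and pays $d/2$. A private algorithm cannot tell who those neighbors are, so the center pays about $d$. The work lies in showing that no graph is worse than the star.

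A node can publish a private sketch from which its cost in any \emph{fixed} cluster can be estimated. No sketch works for all clusters at once, since that would reveal the neighborhood. We therefore need a short list of candidate clusters. The list cannot contain the optimal clusters, because in the star they consist of the hidden neighbors.

Our main structural lemma provides substitutes. Let $D$ bound the optimum. Optimal clusters of size at most about $D$ can be dissolved, which at most doubles the bound. For a larger cluster $C$, consider the nodes that would pay at most about $D$ in $C$. These \emph{envelopes} are disjoint for different $C$. Within an envelope, keep the nodes whose number of neighbors in $C$ exceeds a threshold. A random threshold and a double count show that the result can be made to differ from $C$ in about $D$ nodes, so its members pay about $2D$.

This rule is a two-threshold goodness test in the spirit of \cite{bbc04,liu22}, applied to an unknown optimal cluster instead of a pivot's neighborhood. It depends on $C$ only through a sketch of $O(\log n)$ bits. We try all values of that sketch and check the resulting candidates with a second, independent sketch.

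To choose disjoint candidates efficiently, we use the fact that a cheap cluster of size above $3D/2$ cannot meet three disjoint ones. The conflict graph is then claw-free, and its independent sets can be optimized in polynomial time. Our candidates cost $2D$ rather than $D$, so the fact does not apply to them directly. We instead certify privately that each envelope contains a fractional cluster that is cheap for \emph{most} of its nodes, and that two envelopes never overlap in only a few nodes.

\subsection{More Related Work}

For the total disagreement on complete graphs, Cohen-Addad et al.\ \cite{cfl22} obtained a constant ratio with error $\tilde O(n/\epsilon^2)$. Eli\'a\v{s} et al.\ \cite{ekk26} obtained ratio $1.387$ with error $\tilde O_\epsilon(n)$, and Fan and Zou \cite{fz26} proved the lower bound $\Omega(n\log n/\epsilon)$. We know of no earlier private guarantee for $p>1$.

The objectives $\dis_p$ are due to Puleo and Milenkovic \cite{pm16}. Without privacy, the ratio for $p=\infty$ was improved to $7$ \cite{cgs17}, $5$ \cite{kmz19}, $4$ \cite{hia24} and $3$ \cite{crs25}. From the last two papers we take the idea that only nodes of high degree need a cluster. Cao, Roche and Su \cite{crs25} also compare neighborhoods through random projections. Their clusters are cut out of a pivot's true neighborhood, which privacy does not allow.

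Our sketch is assembled from known parts: CountSketch \cite{ccf02}, Laplace noise, and a cosine estimator as in \cite{knw10}. Private distance sketches appear in \cite{kkmm13,ps21}. Enumerating all values of a short sketch goes back to work on nearest neighbors and geometric clustering \cite{kor00,or02}.

\subsection{Outline}

Section~\ref{sec:prel} fixes notation and states what we need from sketches. Section~\ref{sec:general} treats general graphs. Section~\ref{sec:unweighted} proves Theorems~\ref{thm:inf1} and~\ref{thm:inf2}, and Section~\ref{sec:lp} proves Theorem~\ref{thm:inf3}.

\section{Preliminaries}\label{sec:prel}

\begin{definition}[Disagreements]
Let $G$ be a graph on a set $V$ of $n\ge2$ nodes, whose edges have signs and non-negative weights. For a partition $\C$ of $V$, let $y_v$ be the total weight of the disagreements at $v$. We call $y_v$ the \emph{cost} of $v$, and put $\dis_p(\C,G)=\|y\|_p$ and $\OPT_p=\min_\C\dis_p(\C,G)$.
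\end{definition}

\begin{definition}[Differential Privacy \cite{dmns06}]
As in \cite{bek21,liu22}, two graphs are neighboring if their vectors of signed weights are at $\ell_1$ distance at most $2$. For unweighted complete graphs, this means that one sign is flipped. An algorithm is $(\epsilon,\delta)$-DP if
\[
\Pr[\ALG(G)\in\mathcal O]\le e^\epsilon\Pr[\ALG(G')\in\mathcal O]+\delta
\]
for all neighboring inputs $G,G'$ and all events $\mathcal O$. We write $\epsilon$-DP when $\delta=0$.
\end{definition}

\begin{definition}[Per-node error]
An algorithm has \emph{ratio} $\alpha$ and \emph{per-node error} $\beta$ for $\ell_p$ if
$\E[\dis_p(\ALG,G)]\le\alpha\cdot\OPT_p+\beta n^{1/p}$ on every input. Here $n^{1/\infty}=1$.
\end{definition}

Our upper bounds hold with probability at least $1-1/n$. Since every cost in an unweighted graph is below $n$, they also hold in expectation with $\beta$ increased by $1$. Throughout, $0<\epsilon\le1$, $b=8/\epsilon$, and $K$ is a sufficiently large absolute constant.

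In an unweighted complete graph, let $N[v]$ consist of $v$ and its positive neighbors. Let $a_v$ be its indicator vector and $d_v=|N[v]|$. For any $S\subseteq V$ put
\[
t_v(S)=|N[v]\triangle S|,\qquad g_v(S)=|N[v]\cap S| .
\]
If $S$ is the cluster of $v$, then $y_v=t_v(S)$. We often use the triangle inequality for symmetric differences, and the identities
\begin{equation}\label{eq:id}
t_v(S)=d_v+|S|-2g_v(S),\qquad |S|-t_v(S)=|N[v]\cap S|-|N[v]\setminus S| .
\end{equation}

\begin{fact}\label{ft:count}
Let $C$ be a cluster of a clustering with $\dis_\infty\le D$. Then $g_w(C)\le D$ for all $w\notin C$, and
\[
\sum_{w\in C}\big(|C|-g_w(C)\big)+\sum_{w\notin C}g_w(C)=\sum_{u\in C}t_u(C)\le|C|\,D .
\]
\end{fact}

Indeed, positive edges from $w\notin C$ into $C$ are disagreements at $w$. The equality counts the positive edges leaving $C$ from their other endpoint.

A \emph{sketch matrix} $\Pi\in\{0,\pm1\}^{k\times V}$ has independent columns. Each column has one non-zero entry, with a uniformly random row and a uniformly random sign. The next two lemmas are proved in Appendix~\ref{sec:omitted}.

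\begin{lemma}[Estimating one distance]\label{lm:est}
Let $\eta,q\in(0,1/2]$, $r\in\{1,2\}$ and $k\ge K\eta^{-2}\ln(n/q)$. Let $Z\in\R^k$ have independent coordinates, each a sum of $r$ independent $\Lap(b)$ variables. There is an efficiently computable function $\Est:\R^k\to\{0,\dots,n\}$ such that for every fixed $x\in\{0,\pm1\}^V$, with probability at least $1-q$,
\[
\|x\|_1\le\Est(\Pi x+Z)\le(1+\eta)\|x\|_1+4\eta kb^2 .
\]
\end{lemma}

\begin{lemma}[Listing distance profiles]\label{lm:list}
Let $\eta\le10^{-4}$, $k=\lceil K\eta^{-2}\ln n\rceil$ and $D\ge4kb^2$. Let $Y_v$ be $\Pi a_v$ with independent $\Lap(b)$ noise in each coordinate. From $(Y_v)_{v\in V}$ one can enumerate a list $\mathcal T_D$ of at most $(4/\eta)^k$ vectors in $\R^V$, in time $O(nk)$ per vector, with the following property. For every fixed $C\subseteq V$, with probability at least $1-n^{-6}$, some $\hat t\in\mathcal T_D$ satisfies
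\begin{equation}\label{eq:accurate}
\big|\hat t_v-\min\{t_v(C),2D\}\big|\le30\eta D\qquad\text{for all }v\in V .
\end{equation}
\end{lemma}

Standard facts about Laplace noise and claw-free graphs are collected in Appendix~\ref{sec:more}.

\section{General Graph}\label{sec:general}

All of our lower bounds use one gadget. A \emph{random $d$-star} has a center and $d$ groups of nine leaves. In each group, one leaf chosen uniformly and independently has a positive edge to the center. The other eight have negative edges to the center. All of these edges have weight one.

\begin{lemma}\label{lm:star}
Let $G$ contain disjoint, independent random $d$-stars, and let all other edges be fixed. In the output of any $(\epsilon,\delta)$-DP algorithm, each center has expected cost at least $(1-4\delta)d$.
\end{lemma}

\begin{proof}
Fix a group and condition on all other groups. Let $P_{ij}$ be the probability that leaf $j$ is clustered with the center when leaf $i$ is the positive one. Any two of the nine possible graphs differ in two signs. Applying privacy twice gives
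\[
P_{jj}\le e^{2\epsilon}P_{ij}+(1+e^\epsilon)\delta\le8P_{ij}+4\delta .
\]
Averaging over the eight indices $i\ne j$ yields $P_{jj}\le\sum_{i\ne j}P_{ij}+4\delta$. So the expected number of disagreements between the center and this group is
\[
\frac19\sum_j\Big(1-P_{jj}+\sum_{i\ne j}P_{ij}\Big)\ge1-4\delta .
\]
Now sum over the groups.
\end{proof}

\begin{theorem}
Let $n\ge10$ and $\delta\le1/8$. Every $(\epsilon,\delta)$-DP algorithm for general graphs has an input with weights in $\{0,1\}$ on which $\OPT_\infty=0$ and $\E[\dis_\infty(\ALG,G)]\ge(n-1)/36$.
\end{theorem}

\begin{proof}
Take one random $d$-star with $d=\lfloor(n-1)/9\rfloor\ge(n-1)/18$, and give all other pairs weight zero. Clustering the center with its positive leaves leaves no disagreement. By Lemma~\ref{lm:star}, some realization has expected cost at least $d/2$.
\end{proof}

\section{Unweighted Graph}\label{sec:unweighted}

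From now on all graphs are unweighted and complete. This section proves the following theorem.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] Let $n\ge10$, let $1\le\Delta<n$ be an integer, and let $\delta\le\gamma/16$. Every $(\epsilon,\delta)$-DP algorithm with ratio $2-\gamma$ for $\ell_\infty$ on graphs with $\Delta^*\le\Delta$ has per-node error at least $\gamma\Delta/72$.
\item[(b)] Algorithm~\ref{alg:main} is $\epsilon$-DP, and with probability at least $1-1/n$,
\[
\dis_\infty(\ALG,G)\le(2+\gamma)\,\OPT_\infty+O\Big(\frac{\log(2/\gamma)\log n}{\gamma^3\epsilon^2}\Big).
\]
\item[(c)] Algorithm~\ref{alg:fast} is $\epsilon$-DP, runs in time $n^{O(\gamma^{-2}\log(2/\gamma))}$, and with probability at least $1-1/n$,
\[
\dis_\infty(\ALG,G)\le(5/2+\gamma)\,\OPT_\infty+O\Big(\frac{\log(2/\gamma)\log n}{\gamma^4\epsilon^2}\Big).
\]
\end{enumerate}
\end{theorem}

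The factor $\log n$ is necessary. Fan and Zou \cite[Theorem 1.3]{fz26} prove that for fixed $\epsilon\le1$, large $n$ and $\delta\le n^{-2}$, every $(\epsilon,\delta)$-DP algorithm has expected total disagreement $\Omega(n\log n/\epsilon)$ on some complete graph with optimum zero. Since $\dis_p\ge n^{1/p-1}\dis_1$, the per-node error is $\Omega(\log n/\epsilon)$ for every $p$ and every ratio.

\begin{algorithm}[ht]
\caption{Ratio $2+\gamma$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow\gamma/10^4$,\quad $k_1\leftarrow\lceil K\eta^{-2}\ln n\rceil$,\quad $L\leftarrow2n^2(4/\eta)^{k_1}$,\quad $k_2\leftarrow\lceil K\eta^{-2}\ln(Ln^7)\rceil$
\STATE For $i=1,2$, let $D_i\leftarrow\lceil4k_ib^2\rceil$ and draw an independent sketch matrix $\Pi_i$ with $k_i$ rows
\STATE Each node $v$ adds independent $\Lap(b)$ noise to every coordinate of $d_v$, $\Pi_1a_v$, $\Pi_2a_v$ and $a_v$, and releases the results as $\hat d_v$, $Y_v$, $Y'_v$ and $\tilde a_v$\label{ln:release}
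\FOR{each integer $D\in[D_1,n]$ and each $\hat t$ in the list $\mathcal T_D$ built from $(Y_v)_v$}
\STATE $B\leftarrow\{w:\hat t_w\le D+30\eta D\}$ \hfill\COMMENT{envelope}
\STATE For each non-empty set $S=\{w\in B:\hat d_w-\hat t_w>\sigma\}$, $\sigma\in\R$, add the pair $(B,S)$ to $\mathcal P_D$
\ENDFOR
\STATE $\F\leftarrow$ all singletons and all sets that occur in some pair
\STATE $\tilde t_v(S)\leftarrow\Est(Y'_v-\Pi_2\Ind_S)$ for all $v\in V$ and $S\in\F$\label{ln:est}
\STATE {\bf Output:} a partition of $V$ into members of $\F$ that minimizes $\max_S\max_{v\in S}\tilde t_v(S)$
\end{algorithmic}
\end{algorithm}

Each pair $(D,\hat t)$ in Algorithm~\ref{alg:main} contributes at most $n$ sets, one of which is $B$ itself. Hence $|\F|$ and $|\mathcal P_D|$ are at most $L=n^{O(\eta^{-2}\log(1/\eta))}$. We also have $D_1\le D_2$ and
\begin{equation}\label{eq:sizes}
D_1=O\big(\eta^{-2}\log n/\epsilon^2\big),\qquad D_2=O\big(\eta^{-4}\log(1/\eta)\log n/\epsilon^2\big).
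\end{equation}
The vectors $\tilde a_v$ are used only by Algorithm~\ref{alg:fast}.

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take one random $d$-star with $d=\min\{\Delta,\lfloor(n-1)/9\rfloor\}\ge\Delta/18$, and make all other pairs negative. Cluster the center with $\lceil d/2\rceil$ of its positive leaves, and leave all other nodes alone. The center pays $\lfloor d/2\rfloor$, and its companions pay $\lceil d/2\rceil-1$. The remaining positive leaves, which exist only if $d\ge2$, pay $1$. Thus $\OPT_\infty\le d/2$ in every realization.

Lemma~\ref{lm:star} now gives $(1-4\delta)d\le(2-\gamma)d/2+\beta$. Hence $\beta\ge\gamma d/4\ge\gamma\Delta/72$.
\end{proof}

\subsection{Privacy Guarantee}

\begin{lemma}\label{lm:privacy}
The matrices $\Pi_1,\Pi_2$ and the releases in Line~\ref{ln:release} are together $\epsilon$-DP.
\end{lemma}

\begin{proof}
The matrices are independent of $G$, so fix them. Flipping an edge changes the vectors $a_v$ of its two endpoints, each in one coordinate. Every column of a sketch matrix has $\ell_1$ norm $1$. So at each endpoint, each of the four released quantities changes by $1$ in $\ell_1$ norm. The total sensitivity is $8$, and $b=8/\epsilon$.
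\end{proof}

Neither algorithm reads $G$ after Line~\ref{ln:release}, so both are $\epsilon$-DP.

\subsection{Utility Analysis}

Fix an optimal clustering $\C^*$ for $\ell_\infty$, and an integer $D\in[D_1,n]$ with $D\ge\OPT_\infty$. The choice of $D$ may depend on $G$ but not on the algorithm's randomness. Put $\xi=30\eta D\le0.003D$. We use three events.
\begin{itemize}
\item[(E1)] $|\hat d_v-d_v|\le\eta D_1$ for all $v$.
\item[(E2)] For every $C\in\C^*$, some $\hat t\in\mathcal T_D$ satisfies \eqref{eq:accurate}. We write $\hat t^C$ for the first such vector.
\item[(E3)] $t_v(S)\le\tilde t_v(S)\le(1+\eta)t_v(S)+\eta D_2$ for all $v\in V$ and $S\in\F$.
\end{itemize}
Each event fails with probability at most $n^{-5}$. For (E1) this is the Laplace tail bound, since $\eta D_1/b\ge K\ln n$. For (E2) it is Lemma~\ref{lm:list}. For (E3), note that $\F$ is independent of $\Pi_2$ and of the noise in $(Y'_v)_v$. We may therefore apply Lemma~\ref{lm:est} to each $x=a_v-\Ind_S$ with $q=1/(Ln^6)$.

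Call a cluster $C\in\C^*$ \emph{large} if $|C|>D+2\xi$, and call a node $w$ \emph{heavy} if $d_w>2D+2\xi$. The optimal cluster of $w$ has at least $d_w-D$ nodes, so every heavy node lies in a large cluster. The \emph{envelope} of a large cluster is $B_C=\{w:\hat t^C_w\le D+\xi\}$.

\begin{lemma}[Substitute clusters]\label{lm:key}
Assume (E1) and (E2). For every large $C\in\C^*$ the following hold.
\begin{enumerate}
\item[(i)] $C\subseteq B_C$, and $t_w(C)\le D+2\xi$ for all $w\in B_C$.
\item[(ii)] $B_C$ is disjoint from the envelope of every other large cluster.
\item[(iii)] There is a pair $(B_C,S_C)\in\mathcal P_D$ such that $S_C$ contains all heavy nodes of $C$, and $t_w(S_C)\le2D+4\xi$ for all $w\in S_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of $C$ have $t_w(C)\le D$, so they lie in $B_C$ by \eqref{eq:accurate}. If $w\in B_C$, then $\min\{t_w(C),2D\}\le D+2\xi<2D$. This proves (i), and also shows that $|\hat t^C_w-t_w(C)|\le\xi$ on $B_C$.

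Suppose $w\in B_C\cap B_{C'}$ for two different large clusters. These clusters are disjoint, so
\[
|C|+|C'|=|C\triangle C'|\le t_w(C)+t_w(C')\le2D+4\xi .
\]
This contradicts largeness and proves (ii).

For (iii), write $s=|C|$ and $g_w=g_w(C)$, and put $\hat g_w=(\hat d_w+s-\hat t^C_w)/2$. By \eqref{eq:id} and (E1), $|\hat g_w-g_w|\le\xi$ on $B_C$. Define
\[
S_\tau=\{w\in B_C:\hat g_w>\tau\}.
\]
Whenever $S_\tau$ is non-empty, $(B_C,S_\tau)\in\mathcal P_D$, by the choice $\sigma=2\tau-s$.

Draw $\tau$ uniformly from $[\xi,s-\xi]$. A node $w\in B_C\setminus C$ enters $S_\tau$ only if $\tau<g_w+\xi$, which has probability at most $g_w/(s-2\xi)$. A node $w\in C$ is left out only if $\tau\ge g_w-\xi$, which has probability at most $(s-g_w)/(s-2\xi)$. By Fact~\ref{ft:count} and $s-2\xi>D$,
\[
\E\,|S_\tau\triangle C|\le\frac{sD}{s-2\xi}=D+\frac{2\xi D}{s-2\xi}\le D+2\xi .
\]
Fix a value of $\tau$ with $|S_\tau\triangle C|\le D+2\xi$.

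We may assume that $\tau\le D+\xi$. Indeed, every $w\in B_C\setminus C$ has $\hat g_w\le g_w+\xi\le D+\xi$ by Fact~\ref{ft:count}. So if $\tau>D+\xi$, then $S_\tau\subseteq S_{D+\xi}\subseteq C$, and lowering $\tau$ to $D+\xi$ does not increase the distance to $C$.

Let $S_C=S_\tau$, which is non-empty because $|S_\tau\triangle C|<s$. A heavy node $w\in C$ has $g_w\ge d_w-D>D+2\xi$. Hence $\hat g_w>D+\xi\ge\tau$ and $w\in S_C$. Finally, every $w\in S_C$ satisfies $t_w(S_C)\le t_w(C)+|C\triangle S_C|\le2D+4\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $D_1>n$, every clustering meets the bound. Otherwise take $D=\max\{\OPT_\infty,D_1\}$ and assume (E1)--(E3).

By Lemma~\ref{lm:key}, the sets $S_C$ are disjoint and cover all heavy nodes. Complete them to a partition with singletons. An added singleton is not heavy, so it pays at most $2D+2\xi$. This is a partition into members of $\F$ in which every cost is at most $2D+4\xi$.

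By (E3), the true costs of the output are at most its estimated costs. The largest of these is at most the largest estimated cost of the partition above. Therefore
\[
\dis_\infty(\ALG,G)\le(1+\eta)(2D+4\xi)+\eta D_2\le(2+\gamma)\,\OPT_\infty+3D_1+\eta D_2 ,
\]
and \eqref{eq:sizes} finishes the proof.
\end{proof}

\begin{corollary}
For every $1\le\Delta<n$ there is an $\epsilon$-DP algorithm with ratio $2$ and per-node error $O(\Delta^{3/4}\epsilon^{-1/2}\log^2n)$ for $\ell_\infty$ on graphs with $\Delta^*\le\Delta$.
\end{corollary}

\begin{proof}
If $\epsilon^2\Delta\le1$, output singletons, at cost at most $\Delta\le\Delta^{3/4}\epsilon^{-1/2}$. Otherwise apply Theorem~\ref{thm:main}(b) with $\gamma=(\epsilon^2\Delta)^{-1/4}$, and use $\OPT_\infty\le\Delta$.
\end{proof}

\subsection{A Polynomial-Time Algorithm}

For a given $D$, again write $\xi=30\eta D$, and put $s_0=\frac32D+11\xi$. We \emph{accept} a pair $(B,S)\in\mathcal P_D$ if it passes three tests.
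\begin{itemize}
\item[(T1)] $\tilde t_w(S)\le2D+5\xi$ for all $w\in S$.
\item[(T2)] $\tilde t_w(B)\le|B|-D/4$ for all $w\in B$.
\item[(T3)] Some $x\in[0,1]^V$ supported on $B$ satisfies $\|x\|_1\le\min\{3D,\,|B|-s_0\}$ and
\[
\tilde t_w(B)-\|x\|_1+2\langle\tilde a_w,x\rangle\le D+5\xi\qquad\text{for all }w\in B .
\]
\end{itemize}
The last test is a linear program. It looks for a fractional cluster $c=\Ind_B-x$ of mass at least $s_0$ that is close to every $a_w$. To see this, note that $a_w$ is Boolean and $c\in[0,1]^V$, so
\begin{equation}\label{eq:frac}
\|a_w-c\|_1=d_w+\|c\|_1-2\langle a_w,c\rangle=t_w(B)-\|x\|_1+2\langle a_w,x\rangle .
\end{equation}

\begin{algorithm}[ht]
\caption{Ratio $5/2+\gamma$ in polynomial time}\label{alg:fast}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:main} up to and including Line~\ref{ln:est}
\FOR{each integer $D\in[D_2,n]$ in increasing order}
\STATE $H\leftarrow\{w:\hat d_w>\frac52D+12\xi\}$
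\STATE Let $\Gamma_D$ be the graph on the accepted pairs in which $(B,S)$ and $(B',S')$ are adjacent if $B\cap B'\ne\emptyset$; give $(B,S)$ the weight $|S\cap H|$
\IF{$\Gamma_D$ is claw-free and has an independent set of weight $|H|$}
\STATE {\bf Output} the sets $S$ of that independent set and all other nodes as singletons, and stop
\ENDIF
\ENDFOR
\STATE {\bf Output} singletons
\end{algorithmic}
\end{algorithm}

The running time is polynomial in $L$ by Theorem~\ref{thm:minty}.\footnote{We treat Laplace sampling and elementary functions as unit-cost operations. The entries of $\tilde a_w$ may be rounded to multiples of $1/n$ before (T3) is solved. This changes $\langle\tilde a_w,x\rangle$ by at most $1/2\le\xi/2$, and the proof of Claim~\ref{cl:noise} also works with $\xi/2$ in place of $\xi$.} For the analysis we may assume $D_2\le n$, and we fix $D=\max\{\OPT_\infty,D_2\}$. Since $D\ge D_2$, event (E3) implies
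\begin{equation}\label{eq:err}
\tilde t_w(S)\le t_w(S)+\xi\qquad\text{whenever }t_w(S)\le5D .
\end{equation}

Let $C\in\C^*$ have $|C|\ge s_0$. Under (E1) and (E2), each $w\in B_C\setminus C$ satisfies
\[
g_w(C)\ge|C|-t_w(C)\ge|C|-D-2\xi\ge|C|/3 .
\]
Fact~\ref{ft:count} then gives
\begin{equation}\label{eq:small}
|B_C\setminus C|\le3D .
\end{equation}

Write $Z_w=\tilde a_w-a_w$. We need two more events.
\begin{itemize}
\item[(E4)] $|\langle Z_w,\Ind_{B_C\setminus C}\rangle|\le\xi$ for all $w$ and all $C\in\C^*$ with $|C|\ge s_0$.
\item[(E5)] For every $x\in[0,1]^V$ with $\|x\|_1\le3D$, fewer than $D/8$ nodes $w$ have $\langle Z_w,x\rangle<-\xi$.
\end{itemize}

\begin{claim}\label{cl:noise}
Given (E1) and (E2), each of (E4) and (E5) fails with probability at most $n^{-5}$.
\end{claim}

\begin{proof}
From $D\ge4k_1b^2$ we get $\xi^2\ge3600KDb^2\ln n$. The envelopes and the events (E1) and (E2) are independent of $Z$. By \eqref{eq:small} and Fact~\ref{ft:lap}, each of the at most $n^2$ inequalities in (E4) fails with probability at most $2\exp(-\xi^2/(24Db^2))\le2n^{-150K}$.

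For (E5), consider sets $U,W\subseteq V$ with $|U|=\lceil D/8\rceil$ and $|W|\le3D$. There are at most $n^{8D}$ such pairs. By Fact~\ref{ft:lap} with $m=3D^2$, each of them has
\[
\Pr\Big[\Big|\sum_{w\in U}\langle Z_w,\Ind_W\rangle\Big|>\frac{D\xi}8\Big]\le2\exp\Big(-\frac{\xi^2}{1536b^2}\Big)\le2n^{-2KD}.
\]
Suppose that none of these events occurs. Every $x$ in (E5) is a convex combination of such vectors $\Ind_W$, so $\sum_{w\in U}\langle Z_w,x\rangle\ge-D\xi/8$ for every such $U$. If (E5) failed, $\lceil D/8\rceil$ of the offending nodes would violate this inequality.
\end{proof}

For the rest of the section we assume (E1)--(E5). They hold with probability at least $1-5n^{-5}\ge1-1/n$.

\begin{lemma}\label{lm:complete}
If $C\in\C^*$ and $|C|\ge s_0$, then $(B_C,S_C)$ is accepted.
\end{lemma}

\begin{proof}
Test (T1) follows from Lemma~\ref{lm:key}(iii) and \eqref{eq:err}.

Let $w\in B_C$. By Lemma~\ref{lm:key}(i) and \eqref{eq:small}, $t_w(B_C)\le4D+2\xi$, so \eqref{eq:err} applies to $B_C$. The second identity in \eqref{eq:id} shows that $|S|-t_w(S)$ is non-decreasing in $S$. Hence
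\[
|B_C|-\tilde t_w(B_C)\ge|C|-t_w(C)-\xi\ge s_0-D-3\xi\ge D/4 ,
\]
which is (T2).

For (T3), take $x=\Ind_{B_C\setminus C}$. Its norm is small enough by \eqref{eq:small} and $|C|\ge s_0$. By \eqref{eq:frac}, \eqref{eq:err} and (E4), the left side of the constraint for $w$ is at most $t_w(C)+3\xi\le D+5\xi$.
\end{proof}

\begin{lemma}\label{lm:claw}
The graph $\Gamma_D$ is claw-free.
\end{lemma}

\begin{proof}
Put $D'=D+7\xi$, so that $s_0>\frac32D'$. For each accepted pair fix a solution $x$ of (T3), and let $c=\Ind_B-x$. Then $c$ is supported on $B$ and $\|c\|_1\ge s_0$. By \eqref{eq:frac}, (E3) and (E5), fewer than $D/8$ nodes $w\in B$ have $\|a_w-c\|_1>D'$.

Consider two adjacent pairs with envelopes $B,B'$ and vectors $c,c'$, and take $u\in B\cap B'$. By (T2), (E3) and \eqref{eq:id}, each of $B$ and $B'$ contains at least $d_u/2+D/8$ nodes of $N[u]$. Thus $|B\cap B'|\ge D/4$. So some $w\in B\cap B'$ has $a_w$ within $D'$ of both $c$ and $c'$, which gives $\|c-c'\|_1\le2D'$. It follows that
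\[
\sum_{v}\min\{c_v,c'_v\}=\frac{\|c\|_1+\|c'\|_1-\|c-c'\|_1}2\ge\frac{\|c\|_1+s_0}2-D' .
\]
Suppose the pair with vector $c$ has three pairwise non-adjacent neighbors. Their vectors have disjoint supports, so summing the last inequality gives $\|c\|_1\ge\frac32(\|c\|_1+s_0)-3D'$. Then $3D'\ge\frac12\|c\|_1+\frac32s_0\ge2s_0>3D'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
At the value $D$ fixed above, every $w\in H$ has $d_w>\frac52D+11\xi$. So $w$ is heavy, its optimal cluster $C$ has at least $s_0$ nodes, and $w\in S_C$. By Lemmas~\ref{lm:key}(ii) and~\ref{lm:complete}, the pairs $(B_C,S_C)$ with $|C|\ge s_0$ form an independent set of weight $|H|$. By Lemma~\ref{lm:claw}, the loop stops at some value $\bar D\le D$.

Let $\bar\xi=30\eta\bar D$. The chosen sets $S$ lie in disjoint envelopes, and their total weight is $|H|$, so they cover $H$. Their members pay at most $2\bar D+5\bar\xi$ by (T1) and (E3). Every other node is outside $H$, and pays less than $d_w\le\frac52\bar D+13\bar\xi$ by (E1). Therefore
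\[
\dis_\infty(\ALG,G)\le(5/2+390\eta)D\le(5/2+\gamma)\,\OPT_\infty+4D_2 .\qedhere
\]
\end{proof}

\section{Finite Norms}\label{sec:lp}

\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] There is an $\epsilon$-DP algorithm with ratio $1+\gamma$ and per-node error $O((10/\gamma)^{p+1}\log n/\epsilon^2)$ for $\ell_p$.
\item[(b)] Let $p\ge2$, $\gamma\le1/40$, $\delta\le\gamma/4$ and $n\ge10(8\gamma)^{-p}$. Every $(\epsilon,\delta)$-DP algorithm with ratio $1+\gamma$ for $\ell_p$ has per-node error at least $(14\gamma)^{2-p}/90$.
\end{enumerate}
\end{theorem}

For finite $p$ we can afford to underestimate a small fraction of each cluster, and this lets us consider all subsets as candidates. Distances between neighborhoods limit the damage at the underestimated nodes.

\begin{proof}[Proof of (a)]
Put $\eta=\gamma/10$, $\theta=\eta^p/2$, $q=n^{-10/\theta}$ and $k=\lceil K\eta^{-2}\ln(n/q)\rceil$. Let $\beta=4\eta kb^2$, which is $O(\eta^{-p-1}\log n/\epsilon^2)$.

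Draw independent sketch matrices with $k$ rows: a common one $\Pi$, and one $\Pi_v$ for each node. Node $v$ releases $\Pi_va_v$ and $\Pi a_v$ with $\Lap(b)$ noise in every coordinate. This is $\epsilon$-DP as in Lemma~\ref{lm:privacy}. By Lemma~\ref{lm:est}, the first release gives an estimate $\tilde t_v(S)$ of $t_v(S)$ for every $S$. Differences of the second releases give, with $r=2$, estimates $\tilde\rho_{uv}$ of $\rho_{uv}=|N[u]\triangle N[v]|$.

Call a set $S$ \emph{consistent} if all distinct $u,v\in S$ satisfy
\[
\tilde\rho_{uv}\le(1+\eta)\big(\tilde t_u(S)+\tilde t_v(S)\big)+\beta .
\]
Singletons are consistent. The algorithm outputs a partition into consistent sets whose vector $\tilde y$ of estimated costs has the least $\ell_p$ norm.

Fix an optimal clustering. Except with probability $n^2q$, the bounds of Lemma~\ref{lm:est} hold for all $\tilde\rho_{uv}$ and for the estimated costs of this clustering. Its clusters $C$ are then consistent, because $\rho_{uv}\le t_u(C)+t_v(C)$. Hence
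\begin{equation}\label{eq:lpopt}
\|\tilde y\|_p\le(1+\eta)\,\OPT_p+\beta n^{1/p}.
\end{equation}

Let $U_S=\{v\in S:\tilde t_v(S)<t_v(S)\}$. For a fixed set $S$ of size $s$, nodes belong to $U_S$ independently, each with probability at most $q$. So $|U_S|>\theta s$ has probability at most $2^sq^{\theta s}=(2n^{-10})^s$. There are at most $n^s$ sets of size $s$. Except with probability $4n^{-9}$, therefore, every set satisfies $|U_S|\le\theta|S|$, and hence $|U_S|\le\eta^p|S\setminus U_S|$.

Let $S$ be an output cluster. Choose $u\in S\setminus U_S$ with the smallest estimated cost, and call that cost $m_S$. Every $v\in U_S$ has
\[
y_v\le\rho_{uv}+t_u(S)\le\tilde\rho_{uv}+m_S\le(1+\eta)\tilde y_v+\beta+3m_S ,
\]
and every other $v\in S$ has $y_v\le\tilde y_v$. Moreover $|U_S|\,m_S^p\le\eta^p\sum_{v\in S}\tilde y_v^p$. Summing over clusters and using the triangle inequality in $\ell_p$ gives $\|y\|_p\le(1+4\eta)\|\tilde y\|_p+\beta n^{1/p}$. With \eqref{eq:lpopt}, this is at most $(1+\gamma)\OPT_p+3\beta n^{1/p}$. The total failure probability is below $1/n$.
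\end{proof}

\begin{proof}[Proof of (b)]
Put $h=\lfloor1/(8\gamma)\rfloor\ge5$, $j=\lfloor(h-1)^{p-1}/2\rfloor\ge2$ and $d=hj\le h^p$. Take $m=\lfloor n/(9d+1)\rfloor\ge n/(20d)$ disjoint random $d$-stars, with all other pairs negative.

Cluster each center with $j$ of its positive leaves, and leave all other nodes alone. The $p$-th powers of the costs in one star sum to at most
\[
(d-j)^p+j^{p+1}+(h-1)j\le(d-j)^p+j^p(h-1)^{p-1}\le(d-j/2)^p .
\]
The first step uses $2\le j\le(h-1)^{p-1}/2$, and the second uses convexity and $p\ge2$. Thus $\OPT_p\le m^{1/p}d\,(1-1/(2h))$.

By Lemma~\ref{lm:star} and Jensen's inequality, the algorithm has $\E[\dis_p]\ge m^{1/p}(1-\gamma)d$. Since $\gamma\le1/(8h)$,
\[
\beta n^{1/p}\ge m^{1/p}d\Big(\frac1{2h}-2\gamma\Big)\ge\frac{m^{1/p}j}4 .
\]
Finally, $(n/m)^{1/p}\le(20h^p)^{1/p}\le4.5h$ and $j\ge(h-1)^{p-1}/4$. So $\beta\ge(h-1)^{p-2}/90$, and $h-1\ge1/(14\gamma)$.
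\end{proof}

\appendix
\section{More Preliminaries}\label{sec:more}

The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$. Adding it independently to each coordinate of a function of $\ell_1$ sensitivity $\epsilon b$ gives an $\epsilon$-DP mechanism \cite{dmns06}.

\begin{fact}\label{ft:lap}
If $Z\sim\Lap(b)$, then $\Pr[|Z|>u]=e^{-u/b}$ and $\E[e^{i\omega Z}]=1/(1+b^2\omega^2)$. If $X$ is a sum of at most $m$ independent copies of $Z$ and $0\le u\le2mb$, then $\Pr[|X|>u]\le2\exp(-u^2/(8mb^2))$.
\end{fact}

The last bound follows from $\E[e^{\lambda Z}]=1/(1-b^2\lambda^2)\le e^{2b^2\lambda^2}$, applied with $\lambda=u/(4mb^2)\le1/(2b)$.

\begin{fact}[\cite{dr98}]\label{ft:na}
Throw balls independently into $k$ bins, and let $n_1,\dots,n_k$ be the loads. For a non-increasing function $f$ with values in $[0,1]$, the variables $f(n_j)$ are negatively associated. In particular, their average differs from its mean by more than $u$ with probability at most $2e^{-2ku^2}$.
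\end{fact}

\begin{theorem}[\cite{minty80,nt01}]\label{thm:minty}
Call a graph claw-free if no vertex has three pairwise non-adjacent neighbors. A maximum-weight independent set of a claw-free graph can be found in polynomial time.
\end{theorem}

\section{Omitted Proofs}\label{sec:omitted}

Both sketching lemmas rest on one statistic. For $R\ge4kb^2$, define $\omega=\omega_R\in(0,\pi/2)$ and $\Phi_R$ by
\[
1-\cos\omega=k(1-e^{-1/R}),\qquad
\Phi_R(Y)=\frac{(1+b^2\omega^2)^r}k\sum_{j=1}^k\cos(\omega Y_j).
\]
The angle exists because $k(1-e^{-1/R})\le k/R\le1/(4b^2)<1$. Since $1-\cos\omega\ge4\omega^2/\pi^2$ on $[0,\pi/2]$, we have $b^2\omega^2\le\pi^2/16$. Thus $(1+b^2\omega^2)^r\le3$ for $r\in\{1,2\}$.

\begin{lemma}\label{lm:cos}
Let $x\in\{0,\pm1\}^V$ be fixed, put $t=\|x\|_1$, and let $Z$ be as in Lemma~\ref{lm:est}. For every $\zeta>0$,
\[
\Pr\big[|\Phi_R(\Pi x+Z)-e^{-t/R}|>\zeta\big]\le4e^{-k\zeta^2/72}.
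\]
\end{lemma}

\begin{proof}
Condition on the positions of the non-zero entries of $\Pi$, and let $n_j$ be the number of non-zero coordinates of $x$ that are sent to row $j$. The coordinates of $Y=\Pi x+Z$ are now independent. Each $Y_j$ is a sum of $n_j$ random signs and $r$ Laplace variables. Multiplying characteristic functions shows that $(1+b^2\omega^2)^r\cos(\omega Y_j)$ has conditional mean $(\cos\omega)^{n_j}$, and this variable lies in $[-3,3]$. By Hoeffding's inequality, $\Phi_R(Y)$ is within $\zeta/2$ of $M=\frac1k\sum_j(\cos\omega)^{n_j}$, except with probability $2e^{-k\zeta^2/72}$.

Each $n_j$ is binomial with parameters $t$ and $1/k$, so $\E[M]=(1-(1-\cos\omega)/k)^t=e^{-t/R}$. By Fact~\ref{ft:na}, $M$ is within $\zeta/2$ of this value, except with probability $2e^{-k\zeta^2/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:est}}

Put $\zeta=\eta/50\le1/100$, $R_0=4kb^2$ and $\mathcal R=\{R_0,R_0+1,\dots,R_0+n\}$. Let $\Est(Y)$ be the largest $t'\in\{0,\dots,n\}$ such that $\Phi_R(Y)\le e^{-t'/R}+\zeta$ for all $R\in\mathcal R$, or $0$ if there is none.

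Let $Y=\Pi x+Z$ and $t=\|x\|_1$. By Lemma~\ref{lm:cos}, we have $|\Phi_R(Y)-e^{-t/R}|\le\zeta$ for all $R\in\mathcal R$, except with probability $4(n+1)e^{-k\zeta^2/72}\le q$. In that case $t$ meets the defining condition, so $t'=\Est(Y)\ge t$.

Now take $R=R_0+t$. We have $e^{-t'/R}\ge e^{-t/R}-2\zeta$ and $e^{-t/R}\ge1/e$, so $e^{-(t'-t)/R}\ge1-2e\zeta$. Therefore $t'-t\le6\zeta R\le\eta(t+R_0)$.\qed

\subsection{Proof of Lemma~\ref{lm:list}}

Take $r=1$ and $\omega=\omega_D$. Let $\Theta$ consist of $\lceil\pi/\eta\rceil\le4/\eta$ equally spaced angles. Every angle is within $\eta$ of one of them, modulo $2\pi$. For each $\phi\in\Theta^k$, the list $\mathcal T_D$ contains the vector $\hat t$ given by
\[
\hat t_v=-D\ln\max\{\Psi_v,e^{-2}\},\qquad\text{where}\quad
\Psi_v=\frac{1+b^2\omega^2}k\sum_{j=1}^k\cos(\omega Y_{v,j}-\phi_j).
\]

Fix $C$, and apply Lemma~\ref{lm:cos} to each $x=a_v-\Ind_C$. Except with probability $4ne^{-k\eta^2/72}\le n^{-6}$, every $v$ satisfies
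\[
\big|\Phi_D(Y_v-\Pi\Ind_C)-e^{-t_v(C)/D}\big|\le\eta .
\]
Choose $\phi$ within $\eta$ of $\omega\,\Pi\Ind_C$ in every coordinate, modulo $2\pi$. The cosine is $1$-Lipschitz, so $|\Psi_v-e^{-t_v(C)/D}|\le4\eta$ for all $v$. The map $u\mapsto-\ln\max\{u,e^{-2}\}$ is $e^2$-Lipschitz and sends $e^{-t/D}$ to $\min\{t/D,2\}$. Since $4e^2<30$, this proves \eqref{eq:accurate}.\qed

\end{document}
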